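# On the Controller Order Needed to Remove Suboptimal Stationary Points in Linear Quadratic Gaussian Control

Claude

*Autonomous unpublished manuscript*

***Abstract*—In a first-order single-input single-output example of linear quadratic Gaussian (LQG) policy optimization, the suboptimal stationary points disappear once the input matrix of the controller is fixed. We ask how many controller states such a repair requires in general. For continuous-time plants with $n$ states, $m$ inputs and $p$ outputs, under the standard LQG assumptions, the answer is exactly $n\min\{m,p\}$. This is the least order of a smooth, plant-independent state-space parameterization that realizes every strictly proper controller of degree at most $n$ with stable hidden modes and has no suboptimal stationary point for any plant. For algebraic restrictions of the policy class, the obstruction is generic among plants that can be stabilized with $n-1$ controller states, which include all stable plants. For almost every such plant, a controllable canonical form of order at least $n$ is free of suboptimal stationary points if and only if all of its $p$ indices are at least $n$. Moreover, at orders $n\le q<n\min\{m,p\}$, any class defined by the nonvanishing of a polynomial has a suboptimal stationary point for almost every such plant, unless it excludes all controllers of degree below $n$.**

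## I. INTRODUCTION

For the linear quadratic regulator, the analysis of direct policy search rests on the fact that every stationary point is optimal [1], [2]. The LQG problem lacks this property. Its minimal full-order stationary points are optimal, but non-minimal ones need not be [3], [4]. Later work gave broader optimality certificates [5] and an exact frequency-domain test [6]. Most recently, Zheng and Tang [7] proved that the full-order cost has no suboptimal local minima. Suboptimal stationary points remain, and they rule out both gradient dominance and convergence of a gradient flow from every initial policy. Keivan, Seiler, Dullerud and Hu [8] obtained such convergence for one scalar plant. Their first step was to set $B_K=1$, which removes the suboptimal stationary points while still representing every first-order controller.

In this paper, we ask when this step is possible, and how many extra states it costs when it is not possible at full order. We obtain three results.

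- A plant-independent parameterization that represents all controllers of degree at most $n$, and has no suboptimal stationary point for any plant, exists exactly at the orders $q\ge n\min\{m,p\}$ (Theorem 1). Thus the device of [8] has a full-order counterpart if and only if the plant has a single input or a single output.
- For almost every plant, we determine which controllable canonical forms of order at least $n$ have suboptimal stationary points (Theorem 2). For example, when $p=n\ge2$, the choice $B_K=I$ has a continuum of them for almost every stable plant.
- At orders $n\le q<n\min\{m,p\}$, a polynomial condition $f\ne0$ that retains even one controller of degree below $n$ also retains a suboptimal stationary point, for almost every plant stabilizable with $n-1$ states (Theorem 3).

These results concern stationary points only. We make no claim about coerciveness or convergence.

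Several earlier ideas are close to ours. The sufficiency in Theorem 1 is in the spirit of the degree count of Åström and Söderström for scalar ARMA estimation [9], and of the input-output history parameterizations used for discrete-time LQG in [10], [11]. Levin, Kileel and Boumal [12] showed that a smooth parameterization of a set with a nonlinear tangent cone creates spurious stationary points for some linear cost. Here only LQG costs of order $n$ are allowed, and the obstruction ends at a finite controller order. To our knowledge, neither the lower bound nor its generic versions have appeared before. Our proofs use the optimality test of [6], [7] and the optimal projection of Hyland and Bernstein [13].

## II. BACKGROUND AND PROBLEM FORMULATION

### A. Background: Policy Optimization for LQG

We study the system
$$\dot x=Ax+Bu+w,\qquad y=Cx+v,$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $y\in\mathbb R^p$. The noises $w$ and $v$ are independent, white and Gaussian, with intensities $W\succeq0$ and $V\succ0$. The cost $J$ is the steady-state mean of $x^\top Qx+u^\top Ru$, where $Q\succeq0$ and $R\succ0$.

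A *plant* is a tuple $(A,B,C,Q,R,W,V)$ such that $(A,B)$ and $(A,W^{1/2})$ are controllable and $(C,A)$ and $(Q^{1/2},A)$ are observable. "Almost every plant" refers to Lebesgue measure on these data, with the weights ranging over symmetric matrices. We write $D$ for the dimension of the data space.

A *policy* $K=(A_K,B_K,C_K)$ of order $q\ge0$ is the controller
$$\dot\xi=A_K\xi+B_Ky,\qquad u=C_K\xi,\qquad \xi\in\mathbb R^q .$$
Its transfer matrix is $\mathbf K(s)$, and its *degree* is the McMillan degree of $\mathbf K$. Its *hidden modes* are the eigenvalues of $A_K$ that are lost in passing to a minimal realization. Define
$$\mathcal A=\begin{bmatrix}A&BC_K\\B_KC&A_K\end{bmatrix},\quad \mathcal B=\begin{bmatrix}W^{1/2}&0\\0&B_KV^{1/2}\end{bmatrix},\quad \mathcal C=\begin{bmatrix}Q^{1/2}&0\\0&R^{1/2}C_K\end{bmatrix}.$$
Let $\mathcal K_q$ be the set of policies of order $q$ for which $\mathcal A$ is Hurwitz. On this set, $J(K)=\|\mathcal C(sI-\mathcal A)^{-1}\mathcal B\|_2^2$, which depends only on $\mathbf K$. The Gramians $X$ and $Y$ solve
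$$\mathcal AX+X\mathcal A^\top+\mathcal B\mathcal B^\top=0,\qquad \mathcal A^\top Y+Y\mathcal A+\mathcal C^\top\mathcal C=0.\tag{1}$$
If $K$ is minimal, the Popov–Belevitch–Hautus (PBH) test shows that $X,Y\succ0$.

Let $J^*$ be the minimum cost over all orders. We call $K$ *optimal* if $J(K)=J^*$, and *suboptimal* otherwise. Transposing the plant and the policy, while exchanging $(Q,R)$ with $(W,V)$, preserves the cost. Every statement below therefore has a dual in which inputs and outputs are exchanged.

### B. Problem Statement: Benign Parameterizations

The example in [8] has $A=-1$, $B=C=1$ and unit weights. Give it a second sensor, so that $C=[1\ \ 1]^\top$ and $V=I_2$. The natural analogue of $B_K=1$ is then $B_K=[1\ \ t]$. Every policy with $A_K<0$ and $C_K=0$ costs $1/2$, and at such a policy
$$\frac{\partial J}{\partial C_K}=\frac{1+t}{2(1-A_K)}.$$
Setting $t=-1$ gives a half-line of suboptimal stationary points, all of them controllable. So controllability alone does not explain the success of $B_K=1$.

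*Definition 1:* A *parameterization of order $q$* is a $C^1$ map $\varphi$ from a manifold without boundary into the policies of order $q$. It may depend on $(n,m,p)$, but not on the plant.

- It is *complete* if every strictly proper $m\times p$ transfer matrix of degree at most $n$ is realized by some $\varphi(\theta)$ whose hidden modes are stable.
- It is *benign* for a plant if every stationary point of $J\circ\varphi$ on $\varphi^{-1}(\mathcal K_q)$ is optimal.

The main examples are the controllable canonical forms [14]. Let $\kappa=(\kappa_1,\dots,\kappa_p)$ be nonnegative integers with sum $q$, and let $b_j$ be the columns of $B_K$. Set
$$\Gamma_\kappa(K)=\big[\,b_1\ \cdots\ A_K^{\kappa_1-1}b_1\ \big|\ \cdots\ \big|\ b_p\ \cdots\ A_K^{\kappa_p-1}b_p\,\big],\qquad \mathcal S_\kappa=\{K:\Gamma_\kappa(K)=I_q\}.$$
The set $\mathcal S_\kappa$ is an affine space, and we regard its inclusion as a parameterization. The indices $\kappa=(1,\dots,1)$ give $B_K=I$, and $p=q=1$ gives the class used in [8].

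## III. OPTIMIZATION LANDSCAPE

In this section, we collect the optimality conditions needed later. For $K\in\mathcal K_q$, define
$$U=X\begin{bmatrix}0\\I_q\end{bmatrix},\quad Z=[0\ \ I_q]\,Y,\quad \hat B=X\begin{bmatrix}C^\top\\0\end{bmatrix}+\begin{bmatrix}0\\B_KV\end{bmatrix},\quad \hat C=[B^\top\ \ 0]\,Y+[0\ \ RC_K].$$
The gradients of $J$ with respect to $A_K$, $B_K$ and $C_K$ are $2ZU$, $2Z\hat B$ and $2\hat CU$ [3]. Hence $K$ is stationary exactly when
$$ZU=0,\qquad Z\hat B=0,\qquad \hat CU=0.\tag{2}$$
The last block column of the first equation in (1), and the last block row of the second, read
$$\mathcal AU+UA_K^\top+\hat BB_K^\top=0,\qquad Z\mathcal A+A_K^\top Z+C_K^\top\hat C=0.\tag{3}$$
With $\mathcal R(s)=(sI-\mathcal A)^{-1}$, define the residuals
$$G=\hat C\mathcal R\hat B,\qquad \bar G=\begin{bmatrix}\hat C\\Z\end{bmatrix}\mathcal R\,[\hat B\ \ U].$$
We write $\langle\cdot,\cdot\rangle$ for the $\mathcal H_2$ inner product. For $\lambda<0$, real vectors $b$ and $c$, and any stable strictly proper $\Delta$,
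$$\Big\langle \Delta,\frac{cb^\top}{s-\lambda}\Big\rangle=c^\top\Delta(-\lambda)b.\tag{4}$$

The first lemma is a version of the test in [6], [7]. We include a proof to fix the form in which we use it.

*Lemma 1 (Residual test):* Let $K\in\mathcal K_q$.

(a) Adding a small stable strictly proper $\Delta$ to $\mathbf K$ changes the cost by $2\langle G,\Delta\rangle+O(\|\Delta\|_2^2+\|\Delta\|_\infty^2)$. In particular, $K$ is suboptimal if $G\not\equiv0$.

(b) If $K$ is stationary and $\bar G\equiv0$, then $K$ is optimal.

*Proof:* Add two inputs to the closed loop by setting $u=C_K\xi+\tilde u$ and $\dot\xi=A_K\xi+B_Ky+\tilde\xi$. Let $\mathbf T_{ij}$ be the transfer matrices from the normalized noise ($j=1$) and from $(\tilde u,\tilde\xi)$ ($j=2$) to $(Q^{1/2}x,R^{1/2}u)$ ($i=1$) and to $(y,\xi)$ ($i=2$). They are stable, and $\mathbf T_{22}$ is strictly proper.

Write $\mathcal R^\sim(s)=\mathcal R(-s)^\top$. By (1),
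$$\mathcal R^\sim\mathcal C^\top\mathcal C\mathcal R=Y\mathcal R+\mathcal R^\sim Y,\qquad \mathcal R\mathcal B\mathcal B^\top\mathcal R^\sim=\mathcal RX+X\mathcal R^\sim .$$
Applying these identities in turn shows that the stable part of $\mathbf T_{12}^\sim\mathbf T_{11}\mathbf T_{21}^\sim$ is $\bar G$. Thus, for stable strictly proper $\bar\Delta$,
$$\langle\mathbf T_{11},\mathbf T_{12}\bar\Delta\mathbf T_{21}\rangle=\langle\bar G,\bar\Delta\rangle.\tag{5}$$
Closing the loop $\tilde u=\Delta y$ and using (5) gives (a).

For (b), let $K'$ be any stabilizing policy. The feedback
$$\tilde u=\mathbf K'y-C_K\xi,\qquad \tilde\xi=-B_Ky-(A_K+I)\xi$$
is internally stabilizing and reproduces the closed loop of $K'$. That closed loop is therefore $\mathbf T_{11}+\mathbf T_{12}\bar\Delta\mathbf T_{21}$, where $\bar\Delta$ is stable and proper and the upper left block of $\bar\Delta(\infty)$ is zero. A static gain of this form is a perturbation of $(A_K,B_K,C_K)$. Hence $2\langle\mathbf T_{11},\mathbf T_{12}\bar\Delta(\infty)\mathbf T_{21}\rangle$ is a directional derivative of $J$, and it vanishes. Applying (5) to $\bar\Delta-\bar\Delta(\infty)$ now gives
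$$J(K')=J(K)+\|\mathbf T_{12}\bar\Delta\mathbf T_{21}\|_2^2\ge J(K).\qquad■$$

Part (a) of the next lemma explains why $B_K=1$ works, and it applies to non-minimal policies. Part (b) is the theorem of [3], stated for any order.

*Lemma 2 (Rank certificates):* A stationary policy $K\in\mathcal K_q$ is optimal if either

(a) $[B_K\ \ A_KB_K\ \cdots\ A_K^{n-1}B_K]$ has rank $np$, or

(b) $K$ has degree at least $n$.

*Proof:* The subspace $\mathcal N=\ker Y$ is $\mathcal A$-invariant and lies in $\ker\mathcal C$. It therefore lies in $\ker\hat C\cap\ker Z$. Put $\mathcal M=\operatorname{im}U+\mathcal N$. By (2), $\mathcal M\subseteq\ker\hat C\cap\ker Z$ and $\operatorname{im}\hat B\subseteq\ker Z$.

It suffices to prove that $\operatorname{im}\hat B\subseteq\mathcal M$. Indeed, (3) then makes $\mathcal M$ invariant under $\mathcal A$, so $\bar G\equiv0$ and Lemma 1(b) applies. Since $Z$ is obtained from $Y$ by deleting $n$ rows,
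$$\dim(\ker Z/\mathcal N)\le n.\tag{6}$$

(a) Fix $z\in\mathbb R^p$. The rank condition provides $\eta$ such that the vectors $\eta_j=(-A_K^\top)^j\eta$ satisfy $B_K^\top\eta_j=0$ for $j<n-1$ and $B_K^\top\eta_{n-1}=z$. By (3),
$$\mathcal A^jU\eta=U\eta_j\quad(0\le j<n),\qquad \mathcal A^nU\eta=U\eta_n-\hat Bz .$$
These $n+1$ vectors lie in $\ker Z$. By (6), some $\mathcal A^kU\eta$ with $k\le n$ is a combination of its predecessors modulo $\mathcal N$. Multiplying this relation by $\mathcal A^{n-k}$ gives $\mathcal A^nU\eta\in\mathcal M$. Hence $\hat Bz\in\mathcal M$.

(b) A minimal realization of a stationary policy is stationary, by the Kalman decomposition [4]. So we may assume that $K$ is minimal and $q\ge n$. Then $X,Y\succ0$, and the $q$-dimensional space $\operatorname{im}U$ lies in the $n$-dimensional space $\ker Z$. The two spaces coincide, so $\operatorname{im}\hat B\subseteq\operatorname{im}U$. ■

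*Lemma 3 (Canonical forms):* Every policy with $\det\Gamma_\kappa\ne0$ is similar to a policy in $\mathcal S_\kappa$. A point of $\mathcal S_\kappa\cap\mathcal K_q$ is stationary for $J|_{\mathcal S_\kappa}$ if and only if it is stationary for $J$. If $\min_j\kappa_j\ge n$, then $\mathcal S_\kappa$ is complete, and it is benign for every plant.

*Proof:* The change of coordinates $\xi\mapsto\Gamma_\kappa(K)^{-1}\xi$ defines a smooth, cost-preserving retraction of the open set $\{\det\Gamma_\kappa\ne0\}$ onto $\mathcal S_\kappa$. This proves the first two claims. If $\min_j\kappa_j\ge n$, Lemma 2(a) then shows that $\mathcal S_\kappa$ is benign.

For completeness, take a minimal realization of order $r\le n$. By controllability, $\det\Gamma_k\ne0$ for some indices $k$ with sum $r$. These satisfy $k_j\le n\le\kappa_j$. If $k_j<\kappa_j$, append a state $\dot\zeta=\lambda\zeta+y_j$ that does not affect $u$. The new determinant $\det\Gamma_{k+e_j}$ is a polynomial in $\lambda$ with leading coefficient $\pm\det\Gamma_k$, so it is nonzero for some $\lambda<0$. Repeat until the indices reach $\kappa$. ■

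## IV. THE LEAST ORDER OF A BENIGN PARAMETERIZATION

We now show that no construction can improve on the order of the canonical forms above and their duals. The idea is to take a realization of the zero controller and to build a plant whose residual is orthogonal to all of its first-order variations.

*Lemma 4:* Let $K$ have order $q<n\min\{m,p\}$, with $A_K$ Hurwitz and $\mathbf K=0$. Then $K$ is a suboptimal stationary point for some stable plant of order $n$.

*Proof:* Let $\alpha$ be the dimension of the reachable subspace of $K$, and let $\alpha'$ be the codimension of its unobservable subspace. Since $\mathbf K=0$, the first subspace lies in the second. Hence $\alpha+\alpha'\le q$.

Put $k=\lfloor\alpha/p\rfloor$. As $p(k+1)>\alpha$, there are vectors $z_0,\dots,z_k\in\mathbb R^p$, not all zero, with $\sum_jA_K^jB_Kz_j=0$. For $b(s)=\sum_jz_js^j$, the vector $(sI-A_K)^{-1}B_Kb(s)$ is then polynomial. Dually, there is a nonzero polynomial vector $c(s)$ of degree at most $\lfloor\alpha'/m\rfloor$ for which $c(s)^\top C_K(sI-A_K)^{-1}$ is polynomial. These degrees satisfy
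$$\deg b+\deg c\le q/\min\{m,p\}<n.$$

Every first-order variation of $\mathbf K$ has the form
$$\Delta=\delta C\,(sI-A_K)^{-1}B_K+C_K(sI-A_K)^{-1}\delta B+C_K(sI-A_K)^{-1}\delta A\,(sI-A_K)^{-1}B_K.$$
Thus $c^\top\Delta b$ is a polynomial. Since $\Delta$ is strictly proper, this polynomial has degree at most $n-2$. (It is zero if $n=1$.)

Choose distinct $a_1,\dots,a_n>0$ at which neither $b$ nor $c$ vanishes, and let $d_i=\prod_{j\ne i}(a_i-a_j)$. Set
$$A=-\operatorname{diag}(a_1,\dots,a_n),\qquad Q=W=-2A,\qquad R=I,\qquad V=I.$$
Let the $i$th row of $B$ be $c(a_i)^\top/d_i$, and let the $i$th column of $C$ be $b(a_i)$. The PBH test shows that these data form a plant, and $K$ stabilizes it.

For the policy of order zero we have $X=Y=I$, so its residual is
$$G(s)=\sum_{i=1}^n\frac{c(a_i)b(a_i)^\top}{d_i\,(s+a_i)}\not\equiv0 .$$
By Lemma 1(a), the zero controller is suboptimal. By the same lemma and (4), the derivative of $J$ at $K$ along the variation above is
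$$2\langle G,\Delta\rangle=2\sum_{i=1}^n\frac{c(a_i)^\top\Delta(a_i)b(a_i)}{d_i}.$$
The sum is a divided difference of order $n-1$ of a polynomial of degree at most $n-2$. It therefore vanishes, and $K$ is stationary. ■

*Theorem 1:* A complete parameterization of order $q$ that is benign for every plant with dimensions $(n,m,p)$ exists if and only if
$$q\ge n\min\{m,p\}.$$
Below this order, every complete parameterization fails to be benign for some stable plant.

*Proof:* Suppose that $q\ge n\min\{m,p\}$. By duality, assume $p\le m$. Choose $\kappa$ with sum $q$ and all $\kappa_j\ge n$, and apply Lemma 3.

Conversely, let $\varphi$ be complete, of order $q<n\min\{m,p\}$. Some $\varphi(\theta)$ realizes the zero controller with $A_K$ Hurwitz. For the plant supplied by Lemma 4, this policy is suboptimal and stationary. By the chain rule, $\theta$ is a stationary point of $J\circ\varphi$. ■

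## V. SUBOPTIMAL STATIONARY POINTS FOR ALMOST EVERY PLANT

The plant in Lemma 4 is tailored to the parameterization. In this section, we show that canonical forms and other algebraic restrictions fail for almost every plant with $\mathcal K_{n-1}\ne\varnothing$. This condition is open and holds for all stable plants.

The construction starts from the best controller of order $n-1$. Its residual turns out to have rank one, which leaves directions in which hidden modes can be attached without destroying stationarity. We first check that this controller exists, by an argument like the one for best $\mathcal H_2$ approximants [15].

*Lemma 5:* If $\mathcal K_r\ne\varnothing$, then $J$ attains its infimum on $\mathcal K_r$.

*Proof:* We use the Youla parameterization centered at the LQG controller [16, Ch. 14]. The strictly proper stabilizing transfer matrices are exactly
$$\mathbf K=M_{11}+M_{12}\Delta(I-M_{22}\Delta)^{-1}M_{21},\qquad \Delta\in\mathcal{RH}_2,\tag{7}$$
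and their cost is $J^*+\|R^{1/2}\Delta V^{1/2}\|_2^2$. Here $M$ is a fixed rational matrix, $M_{11}$ and $M_{22}$ are strictly proper, and $M_{12}$ and $M_{21}$ equal the identity at infinity.

Along a minimizing sequence, the parameters $\Delta_k$ are bounded in $\mathcal H_2$. A subsequence converges weakly to some $\Delta\in\mathcal H_2$, and hence locally uniformly in the open right half-plane. Near a sufficiently large real $s_0$, the corresponding $\mathbf K_k$ converge uniformly to the holomorphic function $\mathbf K$ given by (7).

By Kronecker's theorem, a function holomorphic at $s_0$ is rational of degree at most $r$ exactly when the block Hankel matrix of its Taylor coefficients of orders $1,2,\dots$ has rank at most $r$. This condition passes to the limit, so $\mathbf K$ is rational of degree at most $r$. Solving (7) for $\Delta$ shows that $\Delta$ is rational. Thus $\mathbf K$ is strictly proper and stabilizing. By weak lower semicontinuity, its cost is at most the infimum. Pad a minimal realization with decoupled stable states to reach order $r$. ■

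Next we describe the reduced-order stationary points of a generic plant. For $0\le r<n$, consider tuples
$$\sigma=(A_r,B_r,C_r,F,H,\beta,\gamma),$$
where $(A_r,B_r,C_r)$ is a policy of order $r$, and
$$F\in\mathbb R^{p\times r},\quad H\in\mathbb R^{m\times r},\quad \beta\in\mathbb R^{p\times(n-r)},\quad \gamma\in\mathbb R^{m\times(n-r)}.$$
Define
$$b_\sigma(\lambda)=\beta+F(\lambda I-A_r-B_rF)^{-1}B_r\beta,\qquad c_\sigma(\lambda)=\gamma+H(\lambda I-A_r^\top-C_r^\top H)^{-1}C_r^\top\gamma .$$

*Lemma 6 (Reduced-order stationary points):* Fix $0\le r<n$ and a nonzero polynomial $g$ in $\sigma$. For almost every plant, each minimal stationary policy of order $r$ is similar to the policy in some tuple $\sigma$ such that $g(\sigma)\ne0$ and
$$\lim_{s\to\infty}sG(s)=-\gamma\beta^\top,\qquad G(-\lambda)=N_1(\lambda)b_\sigma(\lambda)^\top=c_\sigma(\lambda)N_2(\lambda).\tag{8}$$
Here $N_1$ and $N_2$ are rational and have no poles at $\lambda<0$.

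*Proof:* We proceed in three steps.

**Step 1: Normalization.** Let $K$ be minimal and stationary, of order $r$. The equation $ZU=0$ says that
$$(-Y_{22}^{-1}Y_{21})(X_{12}X_{22}^{-1})=I_r.$$
The product in the opposite order is therefore a projection $\tau$ of rank $r$ on $\mathbb R^n$. This is the optimal projection of [13].

Put $\iota=[I_r\ \ 0]^\top\in\mathbb R^{n\times r}$. Choose, semialgebraically in $\tau$, a matrix $T_\tau$ with $T_\tau\tau T_\tau^{-1}=\iota\iota^\top$. For example, form $T_\tau^{-1}$ from the first independent columns of $\tau$ and of $I-\tau$. After the change of plant coordinates $T_\tau$ and a similarity of the policy, we have
$$X_{12}=\iota X_{22},\qquad Y_{12}=-\iota Y_{22}.$$
We call such a pair of plant and policy *normalized*, and we write the policy as $(A_r,B_r,C_r)$. These coordinate changes do not alter $G$.

Let $P=X_{11}-\iota X_{22}\iota^\top\succ0$ and $S=Y_{11}-\iota Y_{22}\iota^\top\succ0$. We have
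$$U=\begin{bmatrix}\iota\\I\end{bmatrix}X_{22},\qquad Z=Y_{22}[-\iota^\top\ \ I].$$
The other two equations in (2) become $CP\iota=VB_r^\top$ and $B^\top S\iota=-RC_r$. Define $\beta$ and $\gamma$ by
$$CP=[VB_r^\top\ \ \beta],\qquad B^\top S=-[RC_r\ \ \gamma].\tag{9}$$
Set $\Phi=P^{-1}+\iota X_{22}^{-1}\iota^\top$ and $\Psi=S^{-1}+\iota Y_{22}^{-1}\iota^\top$, and define
$$F=[VB_r^\top\ \ \beta]\,\Phi\,\iota,\qquad H=[RC_r\ \ \gamma]\,\Psi\,\iota.\tag{10}$$
Equivalently, $F=C\iota+VB_r^\top X_{22}^{-1}$ and $H=-B^\top\iota+RC_rY_{22}^{-1}$.

Let $E\in\mathbb R^{(n+r)\times(n-r)}$ select the last $n-r$ plant coordinates. Substitution gives
$$\hat B=UF^\top+E\beta^\top,\qquad \hat C=HZ-\gamma E^\top .\tag{11}$$
Since $ZU$, $ZE$ and $E^\top U$ vanish, $\hat C\hat B=-\gamma\beta^\top$. This is the first identity in (8).

By (2) and (3), $\hat C\mathcal R(s)U=-G(s)B_r^\top(sI+A_r^\top)^{-1}$. Combining this with (11) yields
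$$G(-\lambda)\big[I-F(\lambda I-A_r)^{-1}B_r\big]^\top=\hat C\mathcal R(-\lambda)E\,\beta^\top .$$
Inverting the bracket gives the first factorization in (8), with $N_1(\lambda)=\hat C\mathcal R(-\lambda)E$. The second follows in the same way from $Z\mathcal R(s)\hat B=-(sI+A_r^\top)^{-1}C_r^\top G(s)$.

**Step 2: Coordinates for normalized pairs.** Let $A_{22}$ be the lower right block of $A$ of size $n-r$, and put
$$\omega=(A_r,B_r,C_r,\beta,\gamma,\Phi,\Psi,A_{22},R,V).$$
With $\Phi,\Psi,R,V$ symmetric, $\omega$ lies in a linear space of dimension $D-2r(n-r)$. We claim that $\omega$ determines the normalized pair.

First, (10) gives $F$ and $H$. The last block row of the first equation in (3) is
$$(A_r+B_rF)X_{22}+X_{22}(A_r+B_rF)^\top=B_rVB_r^\top .$$
Since $X_{22}\succ0$ and $(A_r,B_r)$ is controllable, $-(A_r+B_rF)$ is Hurwitz. The equation therefore determines $X_{22}$. Then $\Phi$ determines $P$, and (9) determines $C$. Dually, we recover $Y_{22}$, $S$ and $B$.

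We now know $X$, $Y$, $\hat B$ and $\hat C$. The remaining blocks of (3) determine $A\iota$ and $\iota^\top A$, which together with $A_{22}$ give $A$. Finally, (1) gives $Q$ and $W$. This proves the claim.

**Step 3: Dimension count.** By (10), $\sigma$ is a polynomial function of $\omega$. We show that its image has nonempty interior.

Take $\Phi=\operatorname{diag}(\Phi_1,0)$, so that $F=VB_r^\top\Phi_1$. Consider the point where $V=I$, $\Phi_1=I$, and $B_r$ is rectangular diagonal with distinct positive diagonal entries $d_i$. The differential
$$(\delta V,\delta\Phi_1)\mapsto\delta V\,B_r^\top+B_r^\top\delta\Phi_1$$
is onto. Indeed, each pair of entries $(i,j)$ and $(j,i)$ with $i\neq j$ gives a $2\times2$ system with determinant $\pm(d_i^2-d_j^2)$, and the other entries can be assigned individually. The same argument applies to $H$, using the separate variables $(C_r,R,\Psi)$. The remaining entries of $\sigma$ are free.

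It follows that $g(\sigma(\omega))$ is a nonzero polynomial in $\omega$. We now use the fact that semialgebraic maps do not increase dimension, and that injective ones preserve it [17, Sec. 2.8]. By Step 2, the normalized pairs with $g(\sigma)=0$ form a semialgebraic set of dimension less than $D-2r(n-r)$. The projections of rank $r$ form a set of dimension $2r(n-r)$. Undoing all the coordinate changes $T_\tau$ therefore produces a set of plants of dimension less than $D$. This set has measure zero, and the conclusion holds outside it. ■

*Lemma 7:* For almost every plant with $\mathcal K_{n-1}\ne\varnothing$, every minimizer of $J$ on $\mathcal K_{n-1}$ is minimal, stationary and suboptimal.

*Proof:* Apply Lemma 6 for each $r<n$, with $g=(\gamma\beta^\top)_{11}$. For almost every plant, every minimal stationary policy of order less than $n$ then has $G\not\equiv0$.

Let a minimizer on $\mathcal K_{n-1}$ have degree $r$. Its minimal realization minimizes $J$ on $\mathcal K_r$, so it is stationary and has $G\not\equiv0$. By Lemma 1(a) and (4), adding a suitable term $cb^\top/(s-\lambda)$ lowers the cost. This shows that the minimizer is suboptimal. It also forces $r=n-1$, since otherwise the improved controller would have a realization in $\mathcal K_{n-1}$. ■

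From now on $r=n-1$, so $b_\sigma$ and $c_\sigma$ are vectors. For $k+l=q-r$, a *modal policy of type $(k,l)$* has the form
$$\begin{aligned}A_K&=\operatorname{diag}(A_r,\lambda_1,\dots,\lambda_k,\mu_1,\dots,\mu_l),\\ B_K&=[\,B_r^\top\ \ v_1\ \cdots\ v_k\ \ 0\ \cdots\ 0\,]^\top,\\ C_K&=[\,C_r\ \ 0\ \cdots\ 0\ \ w_1\ \cdots\ w_l\,].\end{aligned}\tag{12}$$
The policies of a given type form a linear space, and (12) has the same transfer matrix as $(A_r,B_r,C_r)$.

We call (12) *aligned* if $(A_r,B_r,C_r)$ extends to a tuple $\sigma$ for which all $b_\sigma(\lambda_i)$ and $c_\sigma(\mu_j)$ are defined and nonzero, and
$$v_i^\top b_\sigma(\lambda_i)=0,\qquad w_j^\top c_\sigma(\mu_j)=0\qquad\text{for all }i,j.\tag{13}$$
This definition involves no plant and no stability requirement. The next lemma turns one aligned policy into a statement about almost every plant.

*Lemma 8:* Let $q\ge n$, and let $f$ be a polynomial in the entries of a policy of order $q$. Suppose that $f$ is nonzero at some policy similar to an aligned modal policy. Then almost every plant with $\mathcal K_{n-1}\ne\varnothing$ has a continuum of pairwise non-similar suboptimal stationary points with $f\ne0$. Their common cost is $\min_{\mathcal K_{n-1}}J$.

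*Proof:* The vectors orthogonal to a nonzero vector $b$ are exactly those of the form $\Omega b$ with $\Omega$ skew-symmetric. In (12), put $v_i=\Omega_ib_\sigma(\lambda_i)$ and $w_j=\Omega_j'c_\sigma(\mu_j)$ with $\Omega_i,\Omega_j'$ skew-symmetric, and apply a similarity $T$. The value of $f$ is then a rational function $\phi(\sigma,\zeta)$, where $\zeta=(\lambda,\mu,\Omega,\Omega',T)$. By hypothesis, $\phi\not\equiv0$.

A denominator for $\phi$ is a product of powers of $\det T$ and of characteristic polynomials evaluated at the $\lambda_i$ and $\mu_j$. For every $\sigma$, this is a nonzero polynomial in $\zeta$. Expand the corresponding numerator in $\zeta$, and let $g(\sigma)$ be one of its nonzero coefficients.

By Lemmas 5–7, almost every plant with $\mathcal K_{n-1}\ne\varnothing$ has a suboptimal minimizer $(A_r,B_r,C_r)$ on $\mathcal K_{n-1}$ with a tuple $\sigma$ satisfying (8) and $g(\sigma)\ne0$. For this $\sigma$, the function $\phi(\sigma,\cdot)$ is defined and nonzero on an open dense set. Choose $\zeta$ in that set so that the $\lambda_i$ and $\mu_j$ are negative, distinct, and not eigenvalues of $A_r$. The policy (12) is then stabilizing and has the same cost as $(A_r,B_r,C_r)$.

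It remains to prove that (12) is stationary. The diagonal blocks of $A_K$ have disjoint spectra. By Sylvester's theorem, every perturbation of the policy is the sum of an infinitesimal similarity and a perturbation that keeps $A_K$ block diagonal. Similarities do not change the cost. The other perturbations are spanned by the following four kinds.

1. Perturbing $(A_r,B_r,C_r)$ gives derivative zero, since that policy is stationary.
2. Perturbing $\lambda_i$, $v_i$, $\mu_j$ or $w_j$ does not change the transfer matrix.
3. Replacing the zero column of $C_K$ associated with $\lambda_i$ by $\epsilon c$ adds $\epsilon cv_i^\top/(s-\lambda_i)$ to $\mathbf K$. By Lemma 1(a) and (4), the derivative is $2c^\top G(-\lambda_i)v_i$. This vanishes by (8) and (13).
4. Replacing the zero row of $B_K$ associated with $\mu_j$ by $\epsilon b^\top$ gives the derivative $2w_j^\top G(-\mu_j)b$, which vanishes for the same reason.

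Thus (12) and its image under $T$ are stationary. Since $k+l\ge1$, varying the hidden eigenvalues gives a continuum of non-similar policies. ■

We can now classify the canonical forms.

*Theorem 2:* Let the indices $\kappa$ have sum $q\ge n$.

(a) If $\min_j\kappa_j\ge n$, or if $\mathcal K_{n-1}=\varnothing$, then $\mathcal S_\kappa$ is benign.

(b) If $\min_j\kappa_j<n$, then for almost every plant with $\mathcal K_{n-1}\ne\varnothing$, the form $\mathcal S_\kappa$ contains a continuum of suboptimal stationary points.

*Proof:* (a) The first case is in Lemma 3. In the second case, every stabilizing policy has degree at least $n$, so Lemmas 2(b) and 3 apply.

(b) Suppose, after relabeling the outputs, that $\kappa_1\le r=n-1$. Take $C_K=0$, and let $A_K$ be diagonal with distinct entries. For each $j$, let $\kappa_j$ of the rows of $B_K$ equal $e_j^\top$, with the rows $e_1^\top$ placed first. Up to sign, $\det\Gamma_\kappa$ is a product of Vandermonde determinants, so it is nonzero.

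This policy is modal of type $(q-r,0)$, and none of the vectors $v_i$ equals $e_1$. Choosing $F=0$ and $\beta=e_1$ gives $b_\sigma(\lambda_i)=e_1$, so the policy is aligned. Apply Lemma 8 with $f=\det\Gamma_\kappa$, and then apply Lemma 3. ■

In particular, suppose that $m,p\ge2$. For almost every stable plant, Theorem 2 and its dual show that every full-order controllable or observable canonical form has suboptimal stationary points.

One can always remove the suboptimal stationary points by discarding all policies of degree below $n$, as Lemma 2(b) shows. Our last result says that, below the order in Theorem 1, this is the only way in which a polynomial condition $f\neq0$ can succeed.

*Theorem 3:* Let $n\le q<n\min\{m,p\}$. Let $f$ be a polynomial in the entries of a policy of order $q$, and suppose that $f$ is nonzero at some policy of degree less than $n$. Then almost every plant with $\mathcal K_{n-1}\ne\varnothing$ has a suboptimal stationary point in $\mathcal K_q$ at which $f\ne0$. The exceptional set of plants may depend on $f$.

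The bound on $q$ is sharp. For every $q\ge n\min\{m,p\}$, there is such an $f$ that vanishes at all suboptimal stationary points of all plants.

*Proof:* We verify the hypothesis of Lemma 8 in two steps.

**Step 1: $f$ is nonzero at a policy similar to a modal policy.** Let $f(K_0)\ne0$, where $K_0$ has degree $r_0\le r$. Choose a basis adapted to the reachable subspace of $K_0$ and to its unobservable part. In this basis, $A_K$ is block upper triangular with three diagonal blocks, the middle one of size $r_0$. The last block of $B_K$ and the first block of $C_K$ are zero.

In this basis, $f$ is a nonzero polynomial on the linear space of policies with this pattern. The policies whose $A_K$ has distinct real eigenvalues form a nonempty open subset of that space, so $f$ is nonzero at one of them. A block upper triangular similarity diagonalizes its $A_K$ and preserves the pattern. Reorder the states, and include $r-r_0$ of the hidden states in the middle block. The result is a modal policy of some type $(k,l)$.

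Hence, for a fixed similarity $T$, the composition $f\circ T$ is a nonzero polynomial on the modal policies of type $(k,l)$.

**Step 2: The aligned policies of this type contain a nonempty open set.** The bound on $q$ gives
$$k+l=q-n+1\le n(\min\{m,p\}-1).$$
In particular, $k\le n(p-1)$ and $l\le n(m-1)$. Let $\mathbf 1\in\mathbb R^r$ be the vector of ones, and take
$$A_r=\operatorname{diag}(a_1,\dots,a_r),\qquad B_r=\mathbf 1e_1^\top,\qquad C_r=e_1\mathbf 1^\top ,$$
with all the numbers $a_h,\lambda_i,\mu_j$ distinct. Choose the $v_i$ among $e_2,\dots,e_p$, using each vector at most $n$ times. Choose the $w_j$ among $e_2,\dots,e_m$ in the same way.

Require the first row of $F$ to be zero and the first entry of $\beta$ to be one. Then $B_rF=0$ and $B_r\beta=\mathbf 1$. The first entry of $b_\sigma(\lambda)$ is one, and its $j$th entry, for $j\ge2$, is
$$\beta_j+\sum_{h=1}^{r}\frac{F_{jh}}{\lambda-a_h}.$$
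This is an arbitrary polynomial of degree at most $n-1$ divided by $\prod_h(\lambda-a_h)$. It can therefore take arbitrary values at any $n$ of the points $\lambda_i$.

Consequently, the equations $v_i^\top b_\sigma(\lambda_i)=0$ form a homogeneous linear system of full row rank in the free entries of $(F,\beta)$. Apply the implicit function theorem at the zero solution. For all nearby $(A_r,B_r,\lambda_i,v_i)$, the equations still have a solution, with $b_\sigma(\lambda_i)$ defined and nonzero. The same argument applies to the separate variables $(H,\gamma)$. All modal policies near the chosen one are therefore aligned.

A nonzero polynomial cannot vanish on an open set. So $f\circ T$ is nonzero at an aligned policy, and Lemma 8 proves the first claim.

For sharpness, assume by duality that $q\ge np$, and take $f=\det\Gamma_\kappa$ with all $\kappa_j\ge n$. By Lemma 3, $f$ is nonzero at a realization of the zero controller. By Lemma 2(a), every stationary point with $f\ne0$ is optimal. ■

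## VI. CONCLUSION

We asked what it costs to remove the suboptimal stationary points of LQG policy optimization by the choice of a plant-independent parameterization. For complete parameterizations that must work for every plant, the cost is exactly $n\min\{m,p\}$ controller states. The scalar device $B_K=1$ of [8] thus extends at full order precisely to single-input or single-output plants. For canonical forms, and for polynomial conditions that retain a lower-degree controller, orders from $n$ up to this threshold fail for almost every plant stabilizable with $n-1$ states.

The stationary points in Theorems 2 and 3 are non-minimal, so by [7] they are not local minima of $J$. They do exclude gradient dominance and convergence from every initial policy, under any choice of Riemannian metric. Our results do not address the lack of coerciveness, which is the second difficulty studied in [8]. They also leave open the least order at which a general smooth complete parameterization can be benign for almost every plant, rather than for every plant.
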